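\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\overline{\mathcal{H}}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}

\begin{document}

\title{A short proof of the maximum principles for singular control of
stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A controller with partial information uses a regular control $u$
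and a singular control $\xi$ to steer the system
\[
X(t)=\phi(t)+\int_0^t b(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB(s)
+\int_0^t h(t,s)d\xi(s),
\]
and receives
\[
J(u,\xi)=\E\Big[\int_0^T f_0(t,X(t),u(t))dt+\int_0^T f_1(t,X(t))d\xi(t)
+g(X(T))\Big].
\]
We give a short proof of the sufficient and the necessary maximum principle
of Agram, Labed, \O ksendal and Yakhlef for this problem. The kernels are
$C^1$ in $t$, the coefficients have bounded continuous derivatives, and the
data and controls are square integrable.

\noindent Both principles are read off from one exact formula for the
increment of $J$. Its remainder is nonpositive under joint concavity, and
negligible for small perturbations. The proof uses no Hida--Malliavin
calculus, no derivative processes and no differential form of the adjoint
equation. Two harvesting problems serve as examples.
\end{abstract}

\paragraph{MSC(2020):} 60H20, 93E20, 49K45.

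\paragraph{Keywords:} Singular control; stochastic Volterra integral
equation; maximum principle; partial information; increment formula.

\section{Introduction}

Suppose that the growth of a fish stock depends on its past sizes, and that
a catch continues to affect the stock after it is landed. If $\xi(t)$ is the
cumulative harvesting effort, a simple model for the stock is the stochastic
Volterra integral equation (SVIE)
\begin{equation}\label{fish}
X(t)=x_0+\int_0^t b_0(t,s)X(s)ds+\int_0^t\sigma_0(s)X(s)dB(s)
-\int_0^t h_0(t,s)d\xi(s).
\end{equation}
The effort may jump, or grow on a set of times of measure zero. Under an
optimal policy, one expects that the income from a unit of effort never
exceeds the future loss it causes, and that fishing takes place only when
the two are equal. We make this precise in Section 4.

Agram, Labed, \O ksendal and Yakhlef \cite{ALOY} gave a sufficient and a
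necessary maximum principle for such problems (their Theorems 3.2 and 3.3).
Their proof, the only one we know, follows the Hida--Malliavin method of
\cite{AO,AOY}, which has recently also been applied to delay equations
\cite{KA}. The adjoint backward stochastic Volterra integral equation
(BSVIE) is differentiated in time, and four integrations by parts follow,
one for each control in each principle. The two for $u$ are quoted from
\cite[Theorems 4.3 and 4.4]{AOY}. The necessary principle also uses two
derivative processes, whose existence is assumed.

We replace these four computations by one. The adjoint equation describes
the tails of a random measure $\mu$, the Lagrange multiplier of the state
equation. Integrating the difference of two states against $\mu$ gives
\begin{equation}\label{idea}
J(u,\xi)-J(\wh u,\wh\xi)
=\text{a linear functional of }(u-\wh u,\,\xi-\wh\xi)\;+\;R,
\end{equation}
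where $R$ consists of Taylor remainders. Concavity gives $R\le0$, and hence
the sufficient principle, for both controls at once. A perturbation of size
$\lambda$ gives $R=o(\lambda)$, and hence the necessary principle. The state
is never differentiated with respect to the control, and the adjoint
equation is used as it stands, without It\^o's formula.

The ingredients have a history. Increment formulas go back to Weierstrass
and, in control theory, to Rozonoer \cite{R}; see \cite{PS} for recent work.
The concavity argument is Mangasarian's \cite{M}, and the duality view of the
adjoint process is Bismut's \cite{B}. Duality between SVIEs and BSVIEs by
martingale representation is due to Yong \cite{Y1,Y2}. For regular controls
on an infinite horizon, Hamaguchi obtained both principles without It\^o's
formula, using an adjoint equation of Yong's type; see \cite[Section 2]{H}.
For singular control of differential equations we refer to \cite{CH,OS}, and
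for first order conditions in terms of optional projections to \cite{BR}.
What we add is a direct duality argument for a multiplier that need be
neither adapted nor absolutely continuous, and the deduction of both
theorems of \cite{ALOY} from \eqref{idea}.

We keep the Hamiltonian and the adjoint equation of \cite{ALOY}, and need no
more smoothness than is used there. A few points are not specified in the
statements of \cite{ALOY}, and we fix them as follows. The data and the
singular controls are square integrable. The controller's filtration
satisfies the usual conditions. Concavity means joint concavity. The adjoint
process is right-continuous. The variational inequality is asserted at the
times $t<T$, which are those at which $\xi$ can act. Section 5.2 shows by
examples why such conventions are needed.

Section 2 contains the duality formula, and Section 3 the increment formula
and the two principles. These two sections are the whole proof. Section 4
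treats harvesting. The Appendix gives the examples just mentioned, and shows
that the adjoint equation is always solvable in our setting.

\section{It\^o calculus and duality}

Let $B$ be a Brownian motion on $[0,T]$ with augmented filtration
$\mathbb F=\{\F_t\}$, and let $\mathbb G=\{\G_t\}$ be a subfiltration
satisfying the usual conditions. All random variables are
$\F_T$-measurable, and all processes are jointly measurable. ``Adapted'' and
``progressive'' refer to $\mathbb F$ unless $\mathbb G$ is named. We write
$Y^*=\sup_t|Y(t)|$, and $\|\cdot\|$ for the norm of $L^2(P)$ or
$L^2(dt\times P)$. A dot denotes the derivative of a kernel in its
\emph{first} time variable. The constant $C$ may change from line to line.

We use three classical facts.

\begin{enumerate}
\item[(i)] \emph{It\^o representation.} Each $F\in L^2(P)$ equals
$\E[F]+\int_0^T\D_tF\,dB(t)$ for a unique progressive
$\D F\in L^2(dt\times P)$. By the It\^o isometry, $\|\D F\|\le\|F\|$ and
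\begin{equation}\label{iso}
\E\Big[F\int_0^T\gamma(t)dB(t)\Big]=\E\int_0^T\D_tF\,\gamma(t)dt
\end{equation}
for progressive $\gamma\in L^2(dt\times P)$. Since $\D$ is a bounded linear
map, $\D_tp(s)$ has a version in $L^2(ds\times dt\times P)$ whenever
$p\in L^2(ds\times P)$. In \cite{ALOY}, $\D_tF$ is written $\E[D_tF|\F_t]$.
The two agree by \cite{AOPU}, which we need only to compare notation.

\item[(ii)] \emph{Optional projection} \cite[VI.43, 47, 57]{DM}. For a
process $Y$, we always take $\E[Y(t)|\G_t]$ to be the $\mathbb G$-optional
projection. If $A$ is $\mathbb G$-adapted, left-continuous and of finite
variation, and $\E\int|Y||dA|<\infty$, then
\begin{equation}\label{proj}
\E\int Y(t)dA(t)=\E\int\E[Y(t)|\G_t]dA(t).
\end{equation}
If $Y$ is right-continuous and $Y^*$ is integrable, the projection is
right-continuous. The same holds for $\mathbb F$.

\item[(iii)] \emph{Stochastic Fubini theorem} \cite[Theorem IV.65]{P}. If
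$k\in L^2(dr\times ds\times P)$ is progressive in $s$, then the $dr$- and
$dB(s)$-integrals of $k(r,s)$ may be interchanged.
\end{enumerate}

Let $h(t,s)$, $s\le t$, be progressive in $s$ and $C^1$ in $t$, with $\dot h$
bounded and $\sup_t|h(t,t)|\in L^2(P)$. A left-continuous process $\zeta$ of
finite variation with $\zeta(0)=0$ defines a measure $d\zeta$ on $[0,T)$, and
$\int_0^t\cdots d\zeta$ means the integral over $[0,t)$. Put
\[
\|\zeta\|_h=\Big\|\int_0^T(1+|h(t,t)|)\,|d\zeta(t)|\Big\|.
\]
The set $\K$ of singular controls consists of the $\mathbb G$-adapted,
left-continuous, nondecreasing $\xi$ with $\xi(0)=0$ and $\|\xi\|_h<\infty$.
For bounded $h$, the last condition says that $\xi(T)\in L^2(P)$.

Consider a Volterra process
\begin{equation}\label{Y}
Y(t)=\int_0^t\beta(t,s)ds+\int_0^t\gamma(t,s)dB(s)+\int_0^th(t,s)d\zeta(s),
\qquad\zeta\in\K-\K.
\end{equation}
Here $\beta,\gamma$ are progressive in $s$ and $C^1$ in $t$, and
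$(|\beta|+|\gamma|+|\dot\beta|+|\dot\gamma|)(t,s)\le\varrho(s)$ for some
$\varrho\in L^2(ds\times P)$. Writing each kernel as
$k(t,s)=k(s,s)+\int_s^t\dot k(r,s)dr$ and using (iii), we get $Y=V+M$, where
\begin{align*}
V(t)&=\int_0^t\{\beta(s,s)+m(s)\}ds+\int_0^th(s,s)d\zeta(s),\qquad
M(t)=\int_0^t\gamma(s,s)dB(s),\\
m(s)&=\int_0^s\dot\beta(s,t)dt+\int_0^s\dot\gamma(s,t)dB(t)
+\int_0^s\dot h(s,t)d\zeta(t).
\end{align*}
We always use this left-continuous version of $Y$. The total variation of
$V$ is in $L^2(P)$, and the isometry and Doob's inequality give
\begin{equation}\label{est}
\E\Big[\sup_{r\le t}Y(r)^2\Big]\le
C\Big(\E\int_0^t\varrho(s)^2ds+\|\zeta\|_h^2\Big).
\end{equation}

Let $\mathcal P$ be the class of pairs $(p,q)$ with the following properties.
The process $p$ is adapted and right-continuous, with $p^*\in L^2(P)$. The
kernel $q(t,s)$, $t\le s$, is progressive in $s$ and continuous in $t$, with
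$\sup_{t\le s}|q(t,s)|\in L^2(ds\times P)$.

\begin{lemma}[Duality]\label{dual}
Let $\mu$ be a random signed measure on $[0,T]$, not necessarily adapted,
with total variation in $L^2(P)$. Suppose that $(p,q)\in\mathcal P$ and
\begin{equation}\label{tail}
\mu((t,T])=p(t)+\int_t^Tq(t,s)dB(s)\quad\text{a.s., for each }t<T.
\end{equation}
Then, for $Y$ as in \eqref{Y},
\begin{align*}
\E\int Yd\mu={}&\E\int_0^T\Big\{p(t)\beta(t,t)+q(t,t)\gamma(t,t)
+\int_t^T\big[p(s)\dot\beta(s,t)+\D_tp(s)\dot\gamma(s,t)\big]ds\Big\}dt\\
&+\E\int_0^T\Big\{p(t)h(t,t)+\int_t^Tp(s)\dot h(s,t)ds\Big\}d\zeta(t).
\end{align*}
\end{lemma}

\bproof By \eqref{tail} and right-continuity, $p$ is the
$\mathbb F$-optional projection of $t\mapsto\mu((t,T])$ on $[0,T)$. So
Fubini's theorem and \eqref{proj} give
\[
\E\int Vd\mu=\E\int_0^T\mu((s,T])dV(s)=\E\int_0^Tp(s)dV(s).
\]
This yields the terms with $\beta(t,t)$ and $h(t,t)$, together with
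$\int_0^T\E[p(s)m(s)]ds$. By \eqref{iso},
\[
\E[p(s)m(s)]=\E\Big[\int_0^s\big[p(s)\dot\beta(s,t)
+\D_tp(s)\dot\gamma(s,t)\big]dt+\int_0^sp(s)\dot h(s,t)d\zeta(t)\Big].
\]
Integrating in $s$ and changing the order of integration, we obtain the
three dotted terms.

For $M$, put $t_i=iT/n$ and sum by parts:
\[
\sum_{i<n}M(t_{i+1})\,\mu((t_i,t_{i+1}])
=\sum_{i<n}\big(M(t_{i+1})-M(t_i)\big)\,\mu((t_i,T]).
\]
As $n\to\infty$, the left side tends to $\int Md\mu$ in $L^1(P)$, because $M$
is continuous, $M(0)=0$ and $M^*\in L^2(P)$. On the right insert
\eqref{tail}. The increment of $M$ is orthogonal to $p(t_i)$, so by the
isometry the expectation of the right side is
\[
\sum_{i<n}\E\int_{t_i}^{t_{i+1}}q(t_i,s)\gamma(s,s)ds.
\]
By dominated convergence this tends to $\E\int_0^Tq(s,s)\gamma(s,s)ds$, which
is the remaining term. \fproof

\section{Stochastic maximum principles}

Let $U\subset\mathbb R$ be convex, and let $\A$ be a set of c\`adl\`ag,
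$U$-valued, $\mathbb G$-adapted processes in $L^2(dt\times P)$. For
$(u,\xi)\in\A\times\K$, the state and the performance functional are
\begin{align}
X(t)&=\phi(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB(s)
\nonumber\\
&\quad+\int_0^th(t,s)d\xi(s),\label{state}\\
J(u,\xi)&=\E\Big[\int_0^Tf_0(t,X(t),u(t))dt+\int_0^Tf_1(t,X(t))d\xi(t)
+g(X(T))\Big].\label{J}
\end{align}

\begin{problem}
Maximise $J$ over $\A\times\K$.
\end{problem}

The coefficients may be random. Throughout, $h$ is as in Section 2 and the
following assumptions hold.

\begin{enumerate}
\item[(A1)] $b,\sigma$ are progressive in $s$ and $C^1$ in $t$; $f_0,f_1$ are
progressive; $\phi$ is adapted and continuous. The functions
$b,\sigma,\dot b,\dot\sigma,f_0,f_1,g$ are $C^1$ in $(x,u)$ with bounded
gradients. For $g$ it is enough that $\sup_x|g'(x)|\in L^2(P)$.

\item[(A2)] $\phi^*$, $\sup_t|f_1(t,0)|$ and $g(0)$ are in $L^2(P)$. For some
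$u_0\in U$, both $f_0(s,0,u_0)$ and
$\sup_{t\ge s}(|b|+|\sigma|+|\dot b|+|\dot\sigma|)(t,s,0,u_0)$ are in
$L^2(ds\times P)$.
\end{enumerate}

By \eqref{est} and Picard iteration, \eqref{state} has a unique
left-continuous adapted solution with $X^*\in L^2(P)$. In particular $J$ is
finite.

Fix $(\wh u,\wh\xi)\in\A\times\K$, with state $\wh X$. For another pair
$(u,\xi)$, with state $X$, put $\wt u=u-\wh u$, $\wt\xi=\xi-\wh\xi$ and
$\wt X=X-\wh X$. Then $\wt X$ has the form \eqref{Y}, with
\begin{equation}\label{kernels}
\beta(t,s)=b(t,s,X(s),u(s))-b(t,s,\wh X(s),\wh u(s)),\qquad\zeta=\wt\xi,
\end{equation}
and with $\gamma$ the corresponding difference for $\sigma$. We can take
$\varrho=C(|\wt X|+|\wt u|)$, so \eqref{est} and Gronwall's lemma give
\begin{equation}\label{lip}
\|\wt X^*\|\le C\big(\|\wt u\|+\|\wt\xi\|_h\big).
\end{equation}

\subsection{The Hamiltonian and the adjoint equation}

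For $(p,q)\in\mathcal P$, the Hamiltonian of \cite{ALOY} is the measure
$\mathbb H=\cH(t,x,u)dt+\bH(t,x)d\xi(t)$, where
\begin{align*}
\cH(t,x,u)&=f_0(t,x,u)+p(t)b(t,t,x,u)+q(t,t)\sigma(t,t,x,u)\\
&\quad+\int_t^T\big[p(s)\dot b(s,t,x,u)+\D_tp(s)\dot\sigma(s,t,x,u)\big]ds,\\
\bH(t,x)&=f_1(t,x)+p(t)h(t,t)+\int_t^Tp(s)\dot h(s,t)ds.
\end{align*}
For a.a.\ $(t,\omega)$, the function $\cH$ is $C^1$ in $(x,u)$, and
\begin{equation}\label{N}
|\cH_x|+|\cH_u|\le N(t):=C\Big(1+p^*+|q(t,t)|+\int_t^T|\D_tp(s)|ds\Big),
\qquad N\in L^2(dt\times P).
\end{equation}
For a function $F(t,x,u)$ we write
\[
\wh F(t)=F(t,\wh X(t),\wh u(t)),\qquad
\wt F(t)=F(t,X(t),u(t))-\wh F(t),\qquad
r_F=\wt F-\wh F_x\wt X-\wh F_u\wt u.
\]
Thus $r_F$ is a first order Taylor remainder. For $F=g$ we take $t=T$.

Since $\bH_x=f_{1,x}$, the adjoint BSVIE of \cite{ALOY} reads
\begin{equation}\label{adj}
p(t)=g'(\wh X(T))+\int_t^T\wh\cH_x(s)ds
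+\int_{(t,T)}\wh f_{1,x}(s)d\wh\xi(s)-\int_t^Tq(t,s)dB(s).
\end{equation}
For $t<T$ this is exactly \eqref{tail}, for the measure
\begin{equation}\label{mu}
\mu(dt)=\wh\cH_x(t)dt+\wh f_{1,x}(t)d\wh\xi(t)+g'(\wh X(T))\delta_T(dt),
\end{equation}
whose total variation is in $L^2(P)$.

From now on $(p,q)\in\mathcal P$ is any solution of \eqref{adj}; one exists
by Theorem \ref{exist}. This covers the square integrable solutions
considered in \cite{ALOY}. Indeed, there $q$ is assumed to be $C^1$ in $t$
with $\dot q\in L^2$, and $|q(t,s)|\le|q(0,s)|+\int_0^s|\dot q(r,s)|dr$.
Moreover $p(t)=\E[\mu((t,T])|\F_t]$, $t<T$, has a right-continuous version by
(ii), and $p^*\in L^2(P)$ by Doob's inequality. Finally, put
\[
G(t)=\E\big[\bH(t,\wh X(t))\big|\G_t\big]
=\E\Big[\wh f_1(t)+p(t)h(t,t)+\int_t^Tp(s)\dot h(s,t)ds\,\Big|\,\G_t\Big].
\]

\begin{proposition}[Increment formula]\label{incr}
For every $(u,\xi)\in\A\times\K$,
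\begin{equation}\label{key}
J(u,\xi)-J(\wh u,\wh\xi)
=\E\int_0^T\wh\cH_u\,\wt u\,dt+\E\int_0^TG\,d\wt\xi+R,
\end{equation}
where
\[
R=\E\Big[\int_0^Tr_{\cH}\,dt+\int_0^Tr_{f_1}d\wh\xi+r_g
+\int_0^T\wt f_1\,d\wt\xi\Big].
\]
\end{proposition}

\bproof By \eqref{J}, and by Lemma \ref{dual} with the kernels
\eqref{kernels},
\begin{align*}
J(u,\xi)-J(\wh u,\wh\xi)&=\E\Big[\int_0^T\wt f_0\,dt+\int_0^T\wh f_1d\wt\xi
+\int_0^T\wt f_1d\wh\xi+\wt g+\int_0^T\wt f_1d\wt\xi\Big],\\
0&=\E\Big[\int_0^T(\wt\cH-\wt f_0)dt
+\int_0^T\big(\bH(t,\wh X(t))-\wh f_1\big)d\wt\xi-\int\wt Xd\mu\Big].
\end{align*}
Add the two lines, insert \eqref{mu}, and use \eqref{proj} to replace
$\bH(t,\wh X(t))$ by $G(t)$. \fproof

\subsection{A sufficient maximum principle}

We call $\mathbb H$ concave if, almost surely, $(x,u,\xi)\mapsto\mathbb H$ is
jointly concave for the order of measures. We use this only for $d\xi=0$ and
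for $d\xi=a\delta_t$. In these cases it says that
\begin{equation}\label{conc}
\begin{aligned}
&(x,u)\mapsto\cH(t,x,u)\ \text{ is concave for a.a.\ }t,\\
&(x,a)\mapsto a\,\bH(t,x)\ \text{ is concave on }\mathbb R\times[0,\infty)
\text{ for all }t<T.
\end{aligned}
\end{equation}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume (A1)--(A2). Let $(\wh u,\wh\xi)\in\A\times\K$, and let
$(p,q)\in\mathcal P$ solve \eqref{adj}. Suppose that $g$ and $\mathbb H$ are
concave, and that the following conditions hold.
\begin{itemize}
\item (Maximum condition for $u$) For a.a.\ $t$ and all $v\in U$,
\begin{equation}\label{maxu}
\E[\cH(t,\wh X(t),v)|\G_t]\le\E[\cH(t,\wh X(t),\wh u(t))|\G_t]\quad a.s.
\end{equation}
\item (Maximum condition for $\xi$) For all $\xi\in\K$, as random measures,
\begin{equation}\label{maxxi}
G(t)d\xi(t)\le G(t)d\wh\xi(t).
\end{equation}
\end{itemize}
Then $J(u,\xi)\le J(\wh u,\wh\xi)$ for all $(u,\xi)\in\A\times\K$.
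\end{theorem}

These are conditions (3.10) and (3.11) of \cite{ALOY}, after the terms common
to both sides have been cancelled.\medskip

\bproof We show that each of the three terms in \eqref{key} is nonpositive.
For the second, this is \eqref{maxxi}.

For the first, fix $t$ such that \eqref{maxu} holds and
$N(t),u(t),\wh u(t)\in L^2(P)$. By \eqref{maxu},
$\E[\cH(t,\wh X(t),v)-\wh\cH(t)]\le0$ for every $\G_t$-measurable $v$ taking
finitely many values in $U$. By \eqref{N}, this extends to $L^2$-limits of
such $v$, and so to $v=\wh u(t)+\lambda\wt u(t)$ with $0<\lambda\le1$. Divide
by $\lambda$ and let $\lambda\downarrow0$. Dominated convergence gives
$\E[\wh\cH_u(t)\wt u(t)]\le0$.

For the third, apply \eqref{conc} at the midpoint of $(x,0)$ and $(y,2)$.
This gives $\bH(t,\frac{x+y}2)\ge\bH(t,y)$ for all $x,y$. Hence $\bH$, and
with it $f_1$, does not depend on $x$, so that $\wt f_1=r_{f_1}=0$. By
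concavity, $r_{\cH}\le0$ and $r_g\le0$. Thus $R\le0$. \fproof

\subsection{A necessary maximum principle}

Without concavity $R$ has no sign, but it vanishes to first order.

\begin{lemma}\label{small}
Let $v\in L^2(dt\times P)$ and $\zeta\in\K-\K$. As $\lambda\to0$ through
values for which $(\wh u+\lambda v,\wh\xi+\lambda\zeta)\in\A\times\K$,
\begin{equation}\label{grad}
\frac{J(\wh u+\lambda v,\wh\xi+\lambda\zeta)-J(\wh u,\wh\xi)}{\lambda}
\longrightarrow\E\int_0^T\wh\cH_u\,v\,dt+\E\int_0^TG\,d\zeta.
\end{equation}
\end{lemma}

\bproof By \eqref{key}, we must show that $R=o(\lambda)$. By \eqref{lip},
$\|\wt X^*\|\le C|\lambda|$. Since $|\wt f_1|\le C\wt X^*$ and
$\wt\xi=\lambda\zeta$, the last term of $R$ is $O(\lambda^2)$.

For $F=\cH,f_1,g$, let $\varepsilon_F$ be the oscillation of the
$(x,u)$-gradient of $F$ on the segment from $(\wh X(t),\wh u(t))$ to
$(X(t),u(t))$. By the mean value theorem and the Cauchy--Schwarz inequality,
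the other three terms of $R$ are bounded in absolute value by
\[
C|\lambda|\Big(\|\varepsilon_{\cH}\|
+\Big\|\int_0^T\varepsilon_{f_1}d\wh\xi\Big\|+\|\varepsilon_g\|\Big).
\]
Every sequence $\lambda\to0$ has a subsequence along which $\wt X^*\to0$ a.s.
Along it each $\varepsilon_F$ tends to $0$ pointwise, since the gradients are
continuous. We have $\varepsilon_{\cH}\le2N$, $\varepsilon_{f_1}\le C$ and
$\varepsilon_g\le2\sup|g'|$. So the three norms tend to $0$ by dominated
convergence. \fproof

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume (A1)--(A2). Let $(\wh u,\wh\xi)\in\A\times\K$, and let
$(p,q)\in\mathcal P$ solve \eqref{adj}. Call $v$ an admissible direction if
$\wh u+\lambda v\in\A$ for all small $|\lambda|$.
\begin{enumerate}
\item Suppose that every $v=\eta\mathbf 1_{[t,T]}$, with $t\in[0,T]$ and
$\eta$ bounded and $\G_t$-measurable, is an admissible direction and
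satisfies
\begin{equation}\label{crit}
\frac{d}{d\lambda}J(\wh u+\lambda v,\wh\xi)\Big|_{\lambda=0}=0.
\end{equation}
Then
\begin{equation}\label{Hu}
\E[\wh\cH_u(t)|\G_t]=0\qquad dt\times P\text{-a.e.}
\end{equation}
\item Condition \eqref{Hu} implies \eqref{crit} for every admissible
direction $v$.
\item If $\wh\xi$ maximises $J(\wh u,\cdot)$ over $\K$, then
\begin{equation}\label{vi}
G(t)\le0\ \text{ a.s., for each }t\in[0,T),\qquad
G(t)d\wh\xi(t)=0\ \text{ a.s.}
\end{equation}
Moreover, the maximum condition \eqref{maxxi} holds.
\end{enumerate}
\end{theorem}

\bproof By \eqref{grad}, the derivative in \eqref{crit} exists and equals
$\E\int_0^T\E[\wh\cH_u(t)|\G_t]v(t)dt$. This proves 2. It also proves 1,
because the processes $\eta\mathbf 1_{[t,T]}$ span the bounded
$\mathbb G$-adapted step processes, and these are dense among the
$\mathbb G$-progressive elements of $L^2(dt\times P)$.

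For 3, take any $\xi\in\K$ and put
\[
d\zeta=\operatorname{sgn}(G)\,d\wh\xi+\mathbf 1_{\{G>0\}}d\xi.
\]
Since $G$ is $\mathbb G$-optional, $\wh\xi+\lambda\zeta\in\K$ for
$0<\lambda\le1$. Optimality and \eqref{grad} give
\[
0\ge\E\int_0^TG\,d\zeta=\E\int_0^T|G|\,d\wh\xi+\E\int_0^TG^+d\xi.
\]
Hence $G\,d\wh\xi=0$ and $G^+d\xi=0$, which imply \eqref{maxxi}. The choice
$d\xi=\delta_t$ gives $G(t)\le0$. \fproof

\section{Application to optimal harvesting with memory}

Consider \eqref{fish}, where $b_0,\sigma_0,h_0$ are bounded and deterministic,
and $b_0,h_0$ are $C^1$ in $t$ with bounded derivatives. For
$\theta\in L^2(P)$, let
\[
J(\xi)=\E\Big[\theta X(T)+\int_0^Tf_1(t,X(t))d\xi(t)\Big].
\]
Here $g'=\theta$, and
\begin{align*}
\cH(t,x)&=x\Big\{b_0(t,t)p(t)+\sigma_0(t)q(t,t)
+\int_t^T\dot b_0(s,t)p(s)ds\Big\},\\
\bH(t,x)&=f_1(t,x)-c(t),\qquad
c(t)=h_0(t,t)p(t)+\int_t^T\dot h_0(s,t)p(s)ds.
\end{align*}
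The process $c$ is the future loss per unit of effort mentioned in the
Introduction.

\subsection{Density-dependent prices}

Let $f_1(t,x)=x$. The singular term in \eqref{adj} is then
$\wh\xi(T)-\wh\xi(t+)$ for $t<T$, and part 3 of Theorem \ref{nec} gives the
following.

\begin{theorem}
If $\wh\xi\in\K$ is optimal, then $\E[\wh X(t)-c(t)|\G_t]\le0$ a.s.\ for each
$t<T$, and $\E[\wh X(t)-c(t)|\G_t]d\wh\xi(t)=0$.
\end{theorem}

\subsection{Density-independent prices}

Let $f_1(t,x)=\rho(t)$ be bounded and deterministic. Then \eqref{adj} does
not involve the control, and $G(t)=\rho(t)-\E[c(t)|\G_t]$. Since $\cH$ and
$g$ are linear in $x$, we have $R=0$. So \eqref{key} becomes
\[
J(\xi)=J(0)+\E\int_0^TG\,d\xi.
\]
If $G^+d\xi\ne0$ with positive probability, then large multiples of
$\mathbf 1_{\{G>0\}}d\xi$ make $J$ arbitrarily large. This gives the
following alternative.

\begin{theorem}
If $G^+d\xi=0$ a.s.\ for all $\xi\in\K$, then the optimal controls are
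exactly the $\xi\in\K$ with $G\,d\xi=0$ a.s. Otherwise $\sup_{\K}J=\infty$.
\end{theorem}

\section{Appendix}

\subsection{Solvability of the adjoint equation}

In \cite{ALOY} the existence of the adjoint processes is a hypothesis. In the
class $\mathcal P$ it follows from the usual weighted norm argument for
backward equations, as in \cite{EPQ}.

\begin{theorem}\label{exist}
Under (A1)--(A2), for every $(\wh u,\wh\xi)\in\A\times\K$, equation
\eqref{adj} has a solution in $\mathcal P$.
\end{theorem}

\bproof Put $\|y\|_\kappa^2=\E\int_0^Te^{\kappa t}|y(t)|^2dt$, where
$\kappa\ge2$. Given progressive $p,z\in L^2(dt\times P)$, let $F(t)$ be the
expression for $\wh\cH_x(t)$ with $z(t)$ in place of $q(t,t)$. By It\^o
representation, there is a unique square integrable progressive pair
$(p_1,z_1)$, with $p_1$ right-continuous and $p_1^*\in L^2(P)$, such that
\begin{equation}\label{bsde}
p_1(t)=g'(\wh X(T))+\int_t^T\E[F(s)|\F_s]ds
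+\int_{(t,T)}\wh f_{1,x}d\wh\xi-\int_t^Tz_1dB.
\end{equation}
Let $\Delta$ denote differences between two inputs $(p,z)$, and between the
corresponding outputs. It\^o's formula for $e^{\kappa t}(\Delta p_1)^2$ gives
\[
\kappa\|\Delta p_1\|_\kappa^2+\|\Delta z_1\|_\kappa^2
\le2\|\Delta p_1\|_\kappa\|\Delta F\|_\kappa,
\qquad\text{so}\qquad
\|(\Delta p_1,\Delta z_1)\|_\kappa^2\le\tfrac2\kappa\|\Delta F\|_\kappa^2.
\]
For $t\le s$ we have $e^{\kappa t}\le e^{\kappa s}$, and by (i),
$\E\int_0^s|\D_t\Delta p(s)|^2dt\le\E|\Delta p(s)|^2$. Hence
$\|\Delta F\|_\kappa\le C\|(\Delta p,\Delta z)\|_\kappa$, with $C$
independent of $\kappa$. For large $\kappa$ the map
$(p,z)\mapsto(p_1,z_1)$ is therefore a contraction. Let $(p,z)$ be its fixed
point, and put
\[
q(t,s)=z(s)+\int_t^s\D_sF(r)dr,\qquad t\le s.
\]
Then $(p,q)\in\mathcal P$ and $q(s,s)=z(s)$, so that $F=\wh\cH_x$. By (iii),
\[
\int_t^T\big(q(t,s)-z(s)\big)dB(s)=\int_t^T\!\!\int_r^T\D_sF(r)dB(s)dr
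=\int_t^T\big(F(r)-\E[F(r)|\F_r]\big)dr.
\]
Together with \eqref{bsde}, this is \eqref{adj}. \fproof

\subsection{On the conventions}

In the following examples $\phi=b=\sigma=f_0=0$.

\begin{enumerate}
\item \emph{Separate concavity is not enough.} Let $h=1$, $f_1=x$ and $g=0$.
For $\wh\xi=0$ we have $p=q=G=0$, and $\mathbb H=x\,d\xi$ is linear in each
variable. But $\xi(t)=t$ gives $J=T^2/2>0=J(0)$.

\item \emph{The singular integral in \eqref{adj} must exclude $t$.} Let
$h=1$, $f_1=-x$ and $g=\sin$. Then $X=\xi$ and $J\le1$, with equality for
$d\wh\xi=\frac\pi2\delta_0$. Integrating over $[t,T)$ in \eqref{adj} would
give $G(0)=p(0)=-\frac\pi2$, so that $G\,d\wh\xi\ne0$.

\item \emph{The inequality in \eqref{vi} can fail at $T$.} Let
$h(t,s)=\mathbf 1_{\{s=T\}}$, $f_1=0$ and $g=x$. Every control is optimal, and
$G(T)=1$. In the general problem, the inequality does extend to $T$ if
$\G_T=\G_{T-}$ and $f_1(t,x)$, $h(t,t)$ are continuous at $t=T$. Indeed,
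$p(t)\to p(T)$ in $L^2(P)$ as $t\uparrow T$, and then $G(t)\to G(T)$ in
$L^1(P)$.

\item \emph{Some integrability of $\xi$ is needed.} Let $h=g=0$ and
$0=t_0<t_1<\cdots\uparrow T$. Put $\G_t=\F_{t_{2n}}$ on $[t_{2n},t_{2n+2})$,
and $\epsilon_n=\operatorname{sgn}(B(t_{2n+1})-B(t_{2n}))$. Let
$f_1(t)=\sum_n\epsilon_n\psi_n(t)$, where $\psi_n$ is smooth, is supported in
$(t_{2n+1},t_{2n+2})$, has $C^2$-norm at most $2^{-n}$, and is positive at
some point $s_n$. Then $G=0$, so $\wh\xi=0$ satisfies the hypotheses of
Theorem \ref{suff}. Now follow the doubling strategy: put mass
$2^n/\psi_n(s_n)$ at $s_n$ if $\epsilon_k=-1$ for all $k<n$. This control is
$\mathbb G$-adapted and a.s.\ finite, and it earns $1>J(0)$ almost surely.
\end{enumerate}

\end{document}
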